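\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Detecting Log-Concave Dependencies between Gaussian Vectors via Maximum Norm and Characteristic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the Kac independence measure (KacIM), the maximum norm of the difference between joint and product-marginal characteristic functions, can be for dependent vectors in high dimension. We consider standard Gaussian vectors of dimensions $d\ge m$ whose joint density is log-concave and whose total variation distance from independence is at least a small fixed constant. We prove that the infimum of KacIM over such pairs is
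\[
\exp\Big(-\Theta\big(m\,\log^{2}(2+\sqrt d/m)\,\log(2d/m)\big)\Big).
\]
It is therefore exponentially small for equal dimensions, but only $\exp(-\Theta(\log^3 d))$ for a scalar response. For $m\le\sqrt d$ and large $d$, the same exponent gives the minimax sample size for testing independence in this class, and a test based on KacIM attains it up to the constant factor in the exponent.
\end{abstract}

\section{Introduction}

Dependence measures serve as test statistics and as training objectives, often with a high-dimensional input and a much smaller response. In both uses, a substantial dependence has to produce a value that can be told apart from sampling noise. \citet{Dan22} introduced the Kac independence measure (KacIM), showed that it vanishes only under independence, and hypothesized that its maximum norm reduces the curse of dimensionality. Their simulations with Gaussian inputs support this hypothesis.

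We determine how far the hypothesis holds for jointly log-concave vectors with Gaussian marginals, at a small fixed total variation distance from independence. In this class the curse is governed by the \emph{smaller} dimension. The larger one enters the exponent only through logarithms. We construct examples showing that the smaller dimension and each of these logarithms are necessary.

Section~\ref{sec:prev} reviews earlier work. Section~\ref{sec:bounds} states the results and proves the lower bound on KacIM. Section~\ref{sec:examples} constructs the matching examples and applies them to independence testing. Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Previous work}\label{sec:prev}

Distance covariance and the Hilbert--Schmidt independence criterion (HSIC, \citealp{Gretton}) can lose their sensitivity to non-linear dependence as the dimension grows \citep{Zhu}. Log-concavity alone does not remove the curse of dimensionality: estimating a log-concave density to fixed accuracy takes exponentially many samples \citep{Kur}. \citet{Arnese} show that typical small sets of coordinates of a log-concave vector with bounded correlation matrix are nearly independent. Our question concerns two prescribed blocks of coordinates.

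\subsection{Characteristic-function-based methods}

For $X\in\R^d$ and $Y\in\R^m$, let
\[
\Delta(\alpha,\beta):=\E e^{i\ip\alpha X+i\ip\beta Y}-\E e^{i\ip\alpha X}\,\E e^{i\ip\beta Y},
\]
and let $\Delta_n$ be its empirical version for $n$ i.i.d.\ observations. \citet{Feuerverger} and \citet{Szekely} use weighted $L^2$ norms of $\Delta$. KacIM is
\[
\kappa(X,Y):=\sup_{\alpha,\beta}|\Delta(\alpha,\beta)|\in[0,1].
\]
\citet{Dan22} prove consistency of the truncated estimator $\|\Delta_n\|_\infty^T:=\sup_{|(\alpha,\beta)|\le T}|\Delta_n|$ when $T\to\infty$ subexponentially in $n$. \citet{Dan25} develop the measure further under the name uniform Fourier dependence measure.

\textbf{Motivation and connection to the previous work.}
Let $\TV(X,Y)\in[0,1]$ be the total variation distance between $P_{X,Y}$ and $P_X\otimes P_Y$, and let $\gamma_d$ be the standard Gaussian density on $\R^d$.

1.) A lower bound on $\kappa$ in terms of $\TV$ needs a shape assumption. The density $(1+\sin\lambda xy)\gamma_1(x)\gamma_1(y)$ has Gaussian marginals and $\kappa\le(1+\lambda^2)^{-1/2}$, while $\TV\to1/\pi$ as $\lambda\to\infty$. Log-concavity excludes such oscillations and, like KacIM, involves no choice of scale.

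2.) The closest comparison known to us is that of \citet{Meckes}, who bound the total variation distance between isotropic log-concave laws by a weak distance, using a smoothing estimate of \citet{Eldan}. Combining that estimate with Plancherel's identity gives $\log(1/\kappa)=O((d+m)\log(d+m))$ at fixed $\TV$. For a scalar response we replace $d\log d$ by $\log^3d$, and for equal dimensions by $d$. Both orders are optimal.

\section{Proposed bounds}\label{sec:bounds}

For $1\le m\le d$, let $\mathcal C_{d,m}$ be the class of pairs $(X,Y)$ with a log-concave joint density and with $X\sim N(0,I_d)$, $Y\sim N(0,I_m)$. Both $\kappa$ and $\TV$ are invariant under separate invertible affine maps of $X$ and $Y$, so this covers all non-degenerate Gaussian marginals. Put
\[
\mathcal E=\mathcal E(d,m):=m\,\log^2\Big(2+\frac{\sqrt d}{m}\Big)\log\frac{2d}{m}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\tau_0>0$ such that, for all $1\le m\le d$:
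\begin{enumerate}
\item Every pair in $\mathcal C_{d,m}$ with $\TV\ge\tau>0$ has $\kappa\ge\exp(-C\tau^{-4}\mathcal E)$.
\item Some pair in $\mathcal C_{d,m}$ has $\TV\ge\tau_0$ and $\kappa\le\exp(-c\,\mathcal E)$.
\end{enumerate}
\end{theorem}

\textbf{Example.} For $d\ge2$, the exponent $\mathcal E$ has order $m\log^3d$ if $m\le d^{0.49}$, and order $m\log(2d/m)$ if $m\ge\sqrt d$. In particular, it has order $d$ if $m=d$.

\begin{corollary}\label{cor:test}
Let $0<\tau\le\tau_0$. Consider testing independence in $\mathcal C_{d,m}$ against $\TV\ge\tau$, with both error probabilities at most $1/3$.
\begin{enumerate}
\item A test that thresholds $\|\Delta_n\|^T_\infty$, for a suitable $T$, succeeds if $n\ge\exp(C\tau^{-4}\mathcal E)$.
\item If $m\le\sqrt d$ and $d$ exceeds an absolute constant, no test succeeds with $n\le\exp(c\,\mathcal E)$.
\end{enumerate}
\end{corollary}

\subsection{Auxiliary facts}

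The letters $c,C$ denote positive absolute constants that may change from line to line. Derivatives $\nabla^jf$ are measured in operator norm. We use the following classical facts.

Marginals of log-concave functions are log-concave \citep{Prekopa}. A $1$-Lipschitz function of a standard Gaussian vector deviates by $t$ from its mean, or from its median, with probability at most $2e^{-t^2/2}$. Let $P_t$ be the Ornstein--Uhlenbeck semigroup, $\mathcal L$ its generator, and $\Pi_k$ the projection onto Hermite degrees $1,\dots,k$. With norms in $L^2(\gamma_d)$,
\begin{equation}\label{eq:hermite}
\Var f\le\|\Pi_kf\|_2^2+k^{-1}\|\nabla f\|_2^2,\qquad
\|\mathcal Lf\|_2^2=\E\|\nabla^2f\|_{HS}^2+\|\nabla f\|_2^2 .
\end{equation}
If $U,U'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, $\varrho\ge0$, hypercontractivity gives $\E f(U)f(U')\le\|f\|_{1+\varrho}^2$. See \citet{BGL} for these Gaussian facts. The Landau--Kolmogorov inequality, applied on lines and polarized, gives
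\begin{equation}\label{eq:LK}
\|\nabla^jf\|_\infty\le C\|f\|_\infty^{1-j/l}\|\nabla^lf\|_\infty^{j/l},\qquad 0\le j<l\le4 .
\end{equation}

Call $f$ \emph{$a$-semiconcave} if $f-a|x|^2/2$ is concave. The second part of the next lemma is due to \citet{Ilmanen}; see also \citet{Bernard}.

\begin{lemma}\label{lem:semi}
Let $f,g:\R^d\to\R$ be $a$-semiconcave.
\begin{enumerate}
\item If $f\ge0$ is differentiable, then $|\nabla f|^2\le2af$. Hence $\sqrt f$ is $\sqrt{a/2}$-Lipschitz.
\item If $f+g\ge0$, there is a function $S$ with $a$-Lipschitz gradient such that $-g\le S\le f$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, $0\le f(x-\nabla f(x)/a)\le f(x)-|\nabla f(x)|^2/(2a)$. For part 2, let $S+a|x|^2/2$ be the convex envelope of $f+a|x|^2/2$. It dominates the convex function $a|x|^2/2-g$. It is an infimum of averages of translates of a $2a$-semiconcave function, so it is $2a$-semiconcave. Thus $S$ and $-S$ are both $a$-semiconcave.
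\end{proof}

\subsection{Regularity of the conditional laws}

Let $(X,Y)\in\mathcal C_{d,m}$. Running the Ornstein--Uhlenbeck process on either vector preserves the class and does not increase $\kappa$. Running it on both for a short time changes $\TV$ arbitrarily little. We may therefore assume that the conditional density $p(y|x)$ is smooth and positive, and that
\[
\Lambda_\beta(x):=\log\E\big[e^{\ip\beta Y}\mid X=x\big]
\]
is finite and smooth. By Pr\'ekopa's theorem $\Lambda_\beta$ is $1$-semiconcave. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Lambda_\beta(x)\ge\ip{\beta}{\E[Y|X=x]},\qquad \E\Lambda_\beta(X)\le|\beta|^2/2 .
\end{equation}
We first show that a small KacIM rules out dependence of low degree in $X$.

\begin{lemma}\label{lem:low}
For an integer $k\ge1$ put $\eta:=\kappa^c(2+d/k)^{Ck}$, with suitable $c,C$. Let $f(y)=e^{i\ip\beta y}$ with any $\beta$, or $f(y)=e^{\ip\beta y-|\beta|^2/2}$ with $|\beta|^2\le k$. Then $F(x)=\E[f(Y)|X=x]$ satisfies $\|\Pi_kF\|_2\le\eta$.
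\end{lemma}

\begin{proof}
We use the two-constants theorem \citep{Ransford} in the following form. If an analytic function is bounded by $A$ on $|z|\le2r$ and by $\kappa A$ on the imaginary diameter, then it is bounded by $\kappa^cA$ on $|z|\le r$.

For unit vectors $\theta,\vartheta$, the bilinear covariance $\cov(e^{z\ip\theta X},e^{w\ip\vartheta Y})$ is entire. It is bounded by $e^{|z|^2+|w|^2}$, and by $\kappa$ for imaginary $z,w$. Apply the theorem with $r=\sqrt k$, first in $w$ and then in $z$. For $f=e^{i\ip\beta y}$ only the step in $z$ is needed. In both cases
\[
\big|\cov\big(e^{z\ip\theta X-z^2/2},F(X)\big)\big|\le\kappa^ce^{Ck},\qquad|z|\le\sqrt k .
\]
Let $F_j$ be the Hermite component of $F$ of degree $j$, and $F_j^\circ$ its leading homogeneous part. The last covariance equals $\sum_{j\ge1}z^jF_j^\circ(\theta)$, so Cauchy's estimate gives $|F_j^\circ(\theta)|\le\kappa^ce^{Ck}k^{-j/2}$. Since $F_j$ is an orthogonal projection of $F_j^\circ$ and $\E|X|^{2j}\le(d+2j)^j$, we get $\|F_j\|_2\le\kappa^ce^{Ck}(2+d/k)^{j/2}$ for $j\le k$. Summing over $j$ proves the claim.
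\end{proof}

The next lemma is the main step. Its dyadic telescoping resembles the logarithmic estimates for quasi-linear maps \citep{ELP,KaltonPeck}. Put $J:=\lceil\log_2(2+\sqrt d/m)\rceil$.

\begin{lemma}\label{lem:grad}
Suppose $|\beta|=b\ge\sqrt m$, $k\ge CJ^2b^2$ and $\eta\le1/10$. Then $F=e^{\Lambda_\beta-b^2/2}$ has mean $1$ and variance at most $1/10$. Moreover, $|\nabla\Lambda_\beta|\le M_\beta$ for a $C$-Lipschitz function $M_\beta$ with $\E M_\beta\le CJb$.
\end{lemma}

\begin{proof}
Write $\Lambda^j=\Lambda_{(-2)^j\beta}$ and $Q_j=2\Lambda^j+\Lambda^{j+1}$. Each $Q_j$ is $3$-semiconcave. By \eqref{eq:jensen}, $Q_j\ge0$ and $\E Q_j\le3\cdot4^jb^2$. We have
\[
\Lambda_\beta=\frac12\sum_{j=0}^{J-1}(-2)^{-j}Q_j+(-2)^{-J}\Lambda^J .
\]
Lemma~\ref{lem:semi}(2), applied to $\Lambda^J$ and $\Lambda^{J+1}/2$, gives $S_0$ with $1$-Lipschitz gradient and $0\le\Lambda^J-S_0\le Q_J/2$. Put $S=(-2)^{-J}S_0$. Applying Lemma~\ref{lem:semi}(1) to each $Q_j$ and to $\Lambda^J-S_0$ gives
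\[
|\nabla\Lambda_\beta-\nabla S|\le R:=2\sum_{j=0}^J2^{-j}\sqrt{Q_j}.
\]
The function $R$ is $C$-Lipschitz and $\E R\le CJb$. Set $M_\beta=R+|\nabla S|$.

Assume first that $\Var F\le1$. Any $C$-Lipschitz $g\ge0$ satisfies $\E F(g-\E g)^2\le\|F\|_2\|g-\E g\|_4^2\le C$, so $(\E Fg^2)^{1/2}$ is within $C$ of $\E g$. Let $a^2=\E F|\nabla S|^2$. Integration by parts and \eqref{eq:hermite} give
\[
a^2\le\E\ip{\nabla F}{\nabla S}+\E FR|\nabla S|
\le\sqrt2\,\|\mathcal LS\|_2+CJb\,a
\le\sqrt2\,(2^{-J}\sqrt d+a+C)+CJb\,a .
\]
Since $2^{-J}\sqrt d\le m\le b^2$, it follows that $a\le CJb$ and $\E M_\beta\le CJb$. Jensen's inequality gives $\|F\|_4\le e^{3b^2/2}$, which also justifies the integration by parts. By Gaussian concentration,
\[
\|\nabla F\|_2\le(\E M_\beta+Cb)\|F\|_2+\|F\|_4\,\|(M_\beta-\E M_\beta-Cb)_+\|_4\le CJb .
\]
Lemma~\ref{lem:low} and \eqref{eq:hermite} now give $\Var F\le\eta^2+CJ^2b^2/k\le1/10$.

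To remove the assumption, run the Ornstein--Uhlenbeck process on $X$ for time $t$. This preserves the hypotheses and replaces $F$ by $P_tF$. Hence $\Var P_tF\notin(1/10,1]$ for all $t\ge0$. This variance is continuous in $t$ and tends to $0$, so $\Var F\le1/10$.
\end{proof}

We now pass from Laplace transforms to densities. Fix a symmetric $10^{-3}$-net $\mathcal N$ of the unit sphere of $\R^m$ with $|\mathcal N|\le e^{Cm}$.

\begin{lemma}\label{lem:density}
Let $b\ge C\sqrt m$. Let $q$ be a continuous log-concave density on $\R^m$ such that
\[
|\beta|^2/4\le\log\int e^{\ip\beta y}q(y)\,dy\le|\beta|^2\qquad\text{for all }\beta\in b\mathcal N\cup2b\mathcal N .
\]
Then $|\log q(y)|\le11b^2$ for $|y|\le b/6$.
\end{lemma}

\begin{proof}
We have $\int e^{3b|y|/2}q\le|\mathcal N|e^{4b^2}\le e^{5b^2}$, so $\int_{|y|>10b}e^{b|y|}q\le1$. The ball of radius $10b$ has volume at most $e^{b^2}$. Therefore the convex set $V=\{|y|\le10b:\ q(y)\ge e^{-11b^2}\}$ satisfies
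\[
\int_Ve^{b\ip\theta y}q(y)\,dy\ge e^{b^2/4}-2\ge e^{b^2/5},\qquad\theta\in\mathcal N .
\]
Its support function is thus at least $b/5$ on $\mathcal N$, and at least $b/6$ on the whole sphere. So $V$ contains the ball $|y|\le b/6$. For any $y_0$, log-concavity now gives $q\ge(q(y_0)e^{-11b^2})^{1/2}$ on a ball of radius $b/12$. That ball has volume at least $1$, so $q(y_0)\le e^{11b^2}$.
\end{proof}

\subsection{Lower bound on KacIM}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $A$ exceed a large absolute constant, and put $b^2=Am$ and $k=\lceil AJ^2b^2\rceil$. We claim that
\begin{equation}\label{eq:claim}
\eta\le e^{-b^2}\quad\Longrightarrow\quad\TV\le C/\sqrt A .
\end{equation}
Taking $A=C'\tau^{-2}$, we see that $\TV\ge\tau$ forces $\eta>e^{-b^2}$. Then $\log(1/\kappa)\le Ck\log(2+d/k)\le C\tau^{-4}\mathcal E$, as required. It remains to prove \eqref{eq:claim}.

\textbf{A set of regular inputs.} Let $\Omega$ be the set of $x$ at which
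\[
0.3|\beta|^2\le\Lambda_\beta(x)\le0.6|\beta|^2,\qquad M_\beta(x)\le\E M_\beta+b
\qquad\text{for all }\beta\in b\mathcal N\cup2b\mathcal N .
\]
By Markov's inequality, $\Lambda_\beta>0.6|\beta|^2$ has probability at most $e^{-b^2/10}$. Put $\Gamma=\Lambda_\beta+\Lambda_{-\beta}\ge0$. Lemma~\ref{lem:grad} and Chebyshev's inequality show that its median is at least $|\beta|^2-3$, and $\sqrt\Gamma$ is $1$-Lipschitz by Lemma~\ref{lem:semi}. So $\Gamma<0.9|\beta|^2$ has probability at most $e^{-cb^2}$. Using $\Lambda_\beta=\Gamma-\Lambda_{-\beta}$, concentration of $M_\beta$ and a union bound, we obtain $\mathbb P(X\notin\Omega)\le e^{-cb^2}$.

Let $\rho=cb/J$ with $c$ small. Within distance $2\rho$ of $\Omega$ we have $|\nabla\Lambda_\beta|\le CJb$, so Lemma~\ref{lem:density} applies to $p(\cdot|x)$ there. The function $\log p(y|x)$ is $1$-semiconcave in $x$ and concave in $y$, so bounds on its values give interior bounds on its gradient. Thus $h=p(y|x)/\gamma_m(y)$ satisfies
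\[
h\le e^{12b^2},\qquad|\nabla_x\log h|\le CJb,\qquad|\nabla_y\log h|\le Cb
\]
whenever $\dist(x,\Omega)\le\rho$ and $|y|\le b/7$.

\textbf{Localization.} With $N=20b^2$, define
\[
\chi(x,y)=\Big[(1-\dist(x,\Omega)/\rho)_+\,\min\{1,(8-56|y|/b)_+\}\Big]^{N}.
\]
Then $\E[1-\chi(X,Y)]\le e^{-cb^2}$. Since $t^{N-1}\le2t^N+2^{1-N}$ on $[0,1]$,
\[
|\nabla_x(\chi h)|\le CJb(\chi h+1),\qquad|\nabla_y(\chi h)|\le Cb(\chi h+1).
\]
Fix $a\in\R^m$ with $|a|^2\le\sqrt A\,m$, and let $g_a$ be the density of $N(a,I_m/4)$. Consider $u=(\chi h-1)\sqrt{g_a(y)}$ in $L^2(\gamma_d(x)\,dx\,dy)$. Its norm is finite. Since $|y-a|\le b$ on the support of $\chi$ and $\|\nabla\sqrt{g_a}\|^2=m$,
\begin{equation}\label{eq:high}
\frac{\|\nabla_xu\|^2}{k}+\frac{\|\nabla_yu\|^2}{Ab^2}\le\frac CA\,(1+\|u\|^2).
\end{equation}

\textbf{Low frequencies.} The function $w=\sqrt{g_a}/\gamma_m$ equals $w_0e^{-|y-2a|^2/2}$, where $w_0=(8\pi)^{m/4}e^{|a|^2}\le e^{2\sqrt Am}$. It is therefore an integral of exponentials $e^{i\ip\beta y}$ against a complex measure of total variation $w_0$. The Fourier transform of $u$ in $y$ is
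\[
\widehat u(x,\xi)=\Big(\E[we^{i\ip\xi Y}|X=x]-\E\, we^{i\ip\xi Y}\Big)-\E[(1-\chi)we^{i\ip\xi Y}|X=x].
\]
The first term has mean zero, and its projection $\Pi_k$ has norm at most $w_0\eta$ by Lemma~\ref{lem:low}. The second has norm at most $w_0e^{-cb^2}$. So the part of $u$ with Hermite degree at most $k$ in $x$ and frequency $|\xi|^2\le Ab^2$ in $y$ has squared norm at most $(CA)^mw_0^2e^{-cAm}\le1/A$. The squared norm of the remaining part is at most the left side of \eqref{eq:high}. Hence $\|u\|^2\le C/A$.

By the Cauchy--Schwarz inequality, $\iint(1-h)_+\gamma_d\,g_a\le\|u\|\le C/\sqrt A$. Now average over $a\sim N(0,\frac34I_m)$. We have $\E g_a=\gamma_m$, and $|a|^2>\sqrt A\,m$ has probability at most $1/\sqrt A$. Since $\TV=\iint(1-h)_+\gamma_d\gamma_m$, this proves \eqref{eq:claim}.
\end{proof}

\subsection{Comparison to the related approaches}

Polynomial approximation makes Lipschitz regression functions learnable in high dimension; see \citet{Bizeul}. Here no Lipschitz condition is assumed. Lemma~\ref{lem:grad} derives a substitute, at the price of the factor $J$, and this leads to the degree $k\asymp mJ^2$.

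Any $L^p$ norm of $\Delta$ with respect to a probability measure is at most $\kappa$. By Bochner's theorem, the examples below therefore also have HSIC at most $e^{-c\mathcal E}$ for all normalized continuous translation-invariant kernels, whatever their bandwidths.

\section{Examples}\label{sec:examples}

We use one construction for $m\le\sqrt d$ and another for larger $m$. Appending independent Gaussian coordinates to $X$ or $Y$ changes neither $\kappa$ nor $\TV$.

\subsection{Low-dimensional response}

\begin{proposition}\label{prop:small}
If $L:=\log(\sqrt d/m)$ is at least an absolute constant $L_0$, some pair in $\mathcal C_{d,m}$ has $\TV\ge c$ and $\kappa\le d^{-cmL^2}$.
\end{proposition}

We fix a small absolute $\epsilon>0$, and then take $L_0$ large in terms of $\epsilon$. In particular, $d\ge e^{2L_0}$ is large. Put $k=\epsilon^2mL^2$, choose an even integer $\ell\in[\epsilon k,2\epsilon k]$, and let $\delta=d^{-\ell/8}$. Then $\log d\le\ell\le k\le\sqrt d$, and $\ell/m$ is as large as we wish. ``With high probability'' means with probability tending to $1$ as $L_0\to\infty$, uniformly in $d$ and $m$.

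The response will be a noisy copy of a feature $U\in\R^m$ of degree $\ell$ in $X$. A fixed correlation between $U$ and $Y$ would destroy log-concavity in the tails. We instead let the correlation fade over about $L$ dyadic scales, as in the logarithmic twist of \citet{KaltonPeck}.

\begin{lemma}\label{lem:twist}
There is a smooth $K>0$ on $\R^m\times\R^m$ with the following properties:
\begin{enumerate}
\item $K(U,y)\gamma_m(U)\gamma_m(y)$ is a density with standard Gaussian marginals and $\TV\ge c$.
\item $K=1$ where $|U|^2/k+|y|^2\ge\sqrt d$. Everywhere, $K\le e^{\sqrt d}$ and $\|\nabla^j\log K\|\le d^C$ for $1\le j\le4$.
\item $W=|y|^2/2-\log K$ satisfies $|\nabla_UW|\le CLd^{1/4}/\sqrt k$. Its second derivative in any direction $(\dot U,\dot y)$ is at least $c|\dot y|^2/L^2-|\dot U|^2/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_0=1/(2\sqrt m)$, $r_0=\sqrt m\,e^{L/4}$ and $r_1=\sqrt m\,e^{L/2}=d^{1/4}$. Fix a smooth non-increasing $\omega$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\theta(r)=\theta_0\,\omega(4\log(r/r_0)/L)$, so that
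\begin{equation}\label{eq:theta}
|\theta^{(j)}(r)|\le\frac{C\epsilon}{\sqrt k\,r^j},\qquad1\le j\le5 .
\end{equation}
For $U,Z\in\R^m$, write $\zeta=(U/\sqrt k,Z)$, $r=|\zeta|$ and $\theta=\theta(r)$.

\textbf{Marginals.} The map
\[
(U,Z)\mapsto(U',Y)=(U\cos\theta-Z\sin\theta,\ U\sin\theta+Z\cos\theta)
\]
preserves the Euclidean norm. Its Jacobian determinant is
\[
\mathcal J=1+\ip{\nabla\theta}{(-Z,U)}=1+(1-1/k)\,\theta'(r)\ip UZ/r=1+O(\epsilon).
\]
It is a local diffeomorphism equal to the identity outside a compact set, hence a diffeomorphism. Give $(U,Z)$ the density $\mathcal J\gamma_m(U)\gamma_m(Z)$. By the change of variables formula, $(U',Y)$ is standard Gaussian. Since $\mathcal J-1$ is odd in $Z$, the vector $U$ is also standard Gaussian. Let $K\gamma_m\gamma_m$ be the density of $(U,Y)$.

The set $r>r_0$ has Gaussian measure at most $2e^{-L/2}$. So $(U,Y)$ is within this total variation distance of the Gaussian pair with cross-covariance $(\sin\theta_0)I$. For that pair $\ip UY/\sqrt m$ has mean at least $0.4$, while under independence it has mean $0$. Both second moments are bounded, so the Cauchy--Schwarz inequality gives $\TV\ge c$.

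\textbf{The potential.} Let $\Psi(\zeta)=(U/\sqrt k,Y)=B(r)\zeta$, where
\[
B=\begin{pmatrix}I&0\\ \sqrt k\sin\theta\,I&\cos\theta\,I\end{pmatrix}.
\]
The derivatives of $B$ have zero first block row, so $B^{-1}B^{(j)}=B^{(j)}/\cos\theta$. By \eqref{eq:theta}, this has norm at most $C\epsilon r^{-j}$. Consequently
\begin{equation}\label{eq:psi}
\|B^{-1}\nabla\Psi-I\|\le C\epsilon,\qquad\|B^{-1}\nabla^2\Psi\|\le C\epsilon/r,\qquad\|\nabla\Psi\|+\|(\nabla\Psi)^{-1}\|\le CL .
\end{equation}
As before, $\Psi$ is a diffeomorphism. It fixes every point with $r\ge r_1$, and so maps the ball $r\le r_1$ onto itself. Changing variables from $Z$ to $Y$ gives $W=|Z|^2/2+\lambda(\zeta)$, where
\[
\lambda=\log\frac{\det\nabla\Psi}{\mathcal J}
=m\log\cos\theta+\log\Big(1+\frac{\theta'}{r}\big(\ip UZ-|Z|^2\tan\theta\big)\Big)-\log\mathcal J .
\]
This function is constant for $r\le r_0$ and zero for $r\ge r_1$. From \eqref{eq:theta} and $m\theta_0^2\le1$ we get $\|\nabla_\zeta^j\lambda\|\le Cr^{-j}$ for $0\le j\le4$. Part 2 and the bound on $\nabla_UW$ follow by the chain rule.

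\textbf{Convexity.} Let $(U,y)$ move along a line with velocity $(\dot U,\dot y)$, and let $\zeta(t)$ be the corresponding curve. Then $\nabla\Psi\,\ddot\zeta=-\nabla^2\Psi[\dot\zeta,\dot\zeta]$, so $|\ddot\zeta|\le C\epsilon|\dot\zeta|^2/r$ by \eqref{eq:psi}. The second derivative of $W+|U|^2/(2k)=|\zeta|^2/2+\lambda$ along the line is
\[
|\dot\zeta|^2+\nabla^2\lambda[\dot\zeta,\dot\zeta]+\ip{\zeta+\nabla\lambda}{\ddot\zeta}
\ge(1-Cr_0^{-2}-C\epsilon)|\dot\zeta|^2\ge c|\dot y|^2/L^2 .\qedhere
\]
\end{proof}

The feature is a vector of spherical spin-glass fields \citep{Crisanti}. Let $\mathsf T\in\R^m\otimes(\R^d)^{\otimes\ell}$ have i.i.d.\ standard Gaussian entries, and put
\[
G(x)=\ip{\mathsf T}{(x/|x|)^{\otimes\ell}}\in\R^m .
\]
For fixed $x,x'$, the vectors $G(x),G(x')$ are standard Gaussian with cross-covariance $\varrho I$, where $\varrho=(\ip x{x'}/|x||x'|)^\ell\ge0$. For independent standard Gaussian inputs,
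\begin{equation}\label{eq:overlap}
\E\varrho\le(\ell/d)^{\ell/2}\le\delta^2,\qquad
\mathbb P(\varrho>d^{-1/2})\le\mathbb P(\varrho>2^{-\ell})\le2e^{-d/8}.
\end{equation}

\begin{lemma}\label{lem:field}
With high probability, there is a smooth $\widetilde G:\R^d\to\R^m$ that equals $G$ outside a set of Gaussian measure $e^{-cd}$ and satisfies $\|\nabla\widetilde G\|\le C\sqrt\ell$ and $\|\nabla^2\widetilde G\|\le C\ell/\sqrt d$ everywhere.
\end{lemma}

\begin{proof}
Fix $x$ with $|x|\ge\sqrt d/2$ and put $e=x/|x|$. For $w\perp e$,
\[
\ip{\mathsf T}{(e+w)^{\otimes\ell}}=\sum_{j=0}^\ell\binom\ell j^{1/2}\ip{\mathsf T_j}{w^{\otimes j}},
\]
where $\mathsf T_j$ is a standard Gaussian tensor in $\R^m\otimes(e^\perp)^{\otimes j}$. Take nets of mesh $1/(2j+2)$ in its $j+1$ arguments. A union bound shows that, with probability at least $1-e^{-d}$, every $\mathsf T_j$ has operator norm at most $C(j+1)\sqrt d$. The sum is then at most $C\sqrt d$ for all complex $w$ with $|w|\le1/(4\sqrt\ell)$, and $|1+w^Tw|^{-\ell/2}\le2$ there.

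The rational function $G(z)=\ip{\mathsf T}{z^{\otimes\ell}}(z^Tz)^{-\ell/2}$ is homogeneous of degree zero. So it is bounded by $C\sqrt d$ on the complex ball of radius $3R$ about $x$, where $R=c\sqrt{d/\ell}$. Cauchy's estimates give $\|\nabla^jG\|\le C\sqrt d\,R^{-j}$ for $j\le2$ on the real ball of radius $2R$ about $x$. Call $x$ good if $|x|\ge\sqrt d/2$ and these bounds hold. By Fubini's theorem and Markov's inequality, with high probability the remaining points have Gaussian measure at most $e^{-cd}$.

Let $d_1$ be the distance to the $R/2$-neighbourhood of the good set, and $d_0$ the distance to the complement of its $3R/2$-neighbourhood. Since $d_0+d_1\ge R$, Lemma~\ref{lem:semi}(2) applies to $\min(1,2d_0^2/R^2)$ and $\min(1,2d_1^2/R^2)-1$. Mollify the resulting function at radius $R/4$. We obtain a smooth $\chi$ that equals $1$ on the good set, is supported in its $2R$-neighbourhood, and satisfies $\|\nabla^j\chi\|\le CR^{-j}$ for $j\le2$. Take $\widetilde G=\chi G$.
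\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
\textbf{Log-concavity.} By Lemmas~\ref{lem:twist} and~\ref{lem:field}, the second derivative of $|x|^2/2+W(\widetilde G(x),y)$ is at least
\begin{equation}\label{eq:convex}
\big(1-C\epsilon-CL^2e^{-L/2}\big)|\dot x|^2+c|\dot y|^2/L^2\ge(|\dot x|^2+|\dot y|^2)/d .
\end{equation}
So $K(\widetilde G(x),y)\gamma_d(x)\gamma_m(y)$ is a strongly log-concave density. Its first marginal is $\gamma_d$. Its second is $Q\gamma_m$, where $Q(y)=\E_XK(\widetilde G(X),y)$.

\textbf{The second marginal is nearly Gaussian.} Let $Q_0(y)=\E_XK(G(X),y)$. Then $|Q-Q_0|\le e^{\sqrt d-cd}\le\delta$. As a function of $\mathsf T$, $Q_0(y)$ has mean $1$ and variance $\E\,\Xi(\varrho)$, where $\Xi(\varrho)$ is the covariance of $K(\cdot,y)$ at two $\varrho$-correlated Gaussian vectors. This is a power series in $\varrho$ with non-negative coefficients and no constant term. We have $\Xi(1)\le e^{\sqrt d}$, and hypercontractivity gives $\Xi(d^{-1/2})\le e^2$. Hence $\Xi(\varrho)\le e^2\sqrt d\,\varrho$ for $\varrho\le d^{-1/2}$, and \eqref{eq:overlap} yields $\Var Q_0(y)\le d\delta^2$. In particular, $\|Q-1\|_{L^2(\gamma_m)}\le d\delta$ with high probability.

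The function $\log Q$ vanishes for $|y|\ge d^{1/4}$, and its derivatives of orders $1$ to $4$ are at most $d^C$. For a fixed constant $a$, the ball $|y|\le d^{1/4}$ has a $d^{-a}$-net with at most $d^{(a+1)m}$ points. Since $\ell/m$ is large, Chebyshev's inequality and a union bound give $|Q_0-1|\le d^{-a}$ on the net with high probability. Then $\|\log Q\|_\infty\le d^{C-a}$. By \eqref{eq:LK}, for any prescribed constant $a'$ we can arrange that
\begin{equation}\label{eq:Q}
\|\nabla^j(Q-1)\|_\infty\le d^{-a'},\qquad0\le j\le3 .
\end{equation}

\textbf{Exact correction.} We remove the error by solving a divergence equation, in the spirit of \citet{Moser}. Put $v=-\int_0^\infty e^{-t}P_t\nabla Q\,dt$. Then $\operatorname{div}(\gamma_mv)=(Q-1)\gamma_m$ and $\|v\|_2\le\|Q-1\|_2$. By \eqref{eq:Q}, $v$ and its first two derivatives are at most $d^{-a'}$. Define
\[
w(x,y)=\frac{K(\widetilde G(x),y)}{Q(y)},\qquad
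h=w-\ip v{\nabla_yw}=w\,\big(1-\ip v{\nabla_y\log w}\big).
\]
Since $\int w\gamma_d\,dx=1$ for all $y$, we have $\int h\gamma_d\,dx=1$. Integration by parts gives $\int h\gamma_m\,dy=\int wQ\gamma_m\,dy=1$. For $a'$ large, $h$ is positive and $\log h-\log K(\widetilde G(x),y)$ has Hessian of norm at most $d^{C-a'}\le1/d$. By \eqref{eq:convex}, $p=h\gamma_d\gamma_m$ defines a pair in $\mathcal C_{d,m}$. With $p_{\mathsf T}=K(G(x),y)\gamma_d\gamma_m$,
\begin{equation}\label{eq:close}
\|p-p_{\mathsf T}\|_{L^1}\le\|Q-1\|_2+d^C\|v\|_2+2e^{-cd}\le d^C\delta .
\end{equation}

\textbf{Size of the dependence.} The distance of $p_{\mathsf T}$ from $\gamma_d\gamma_m$ is $\E_Xt(G(X))$, where $t(U)=\frac12\int|K(U,y)-1|\gamma_m\,dy\in[0,1]$. Its mean over $\mathsf T$ is at least $c$, and its variance is at most $\E\varrho\le\delta^2$. So $p$ has $\TV\ge c/2$ with high probability.

\textbf{Size of KacIM.} The Fourier transform of $p_{\mathsf T}-\gamma_d\gamma_m$ at $(\alpha,\beta)$ is
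\[
\E_X\,e^{i\ip\alpha X}g_\beta(G(X)),\qquad g_\beta(U)=\int e^{i\ip\beta y}(K(U,y)-1)\gamma_m(y)\,dy,
\]
and $|\nabla g_\beta|\le d^C$. As a function of $\mathsf T$, this transform has mean zero. Its gradient is $\E_Xe^{i\ip\alpha X}\nabla g_\beta(G(X))\otimes(X/|X|)^{\otimes\ell}$, whose squared norm is at most $d^C\E\varrho\le d^C\delta^2$. By Gaussian concentration, with a larger $C$, the transform exceeds $d^C\delta$ in modulus with probability at most $e^{-d^3}$.

Take a union bound over a $\delta$-net of the ball $|(\alpha,\beta)|\le1/\delta$, with at most $e^{d^2}$ points. By \eqref{eq:close}, the function $\Delta$ of $p$ is at most $d^C\delta$ on the net with high probability. It is $C$-Lipschitz, and integration by parts gives $|\Delta(\alpha,\beta)|\le d^C/|(\alpha,\beta)|$. Hence $\kappa\le d^C\delta\le d^{-\ell/16}$.
\end{proof}

\subsection{High-dimensional response}

\begin{proposition}\label{prop:large}
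There are absolute constants $m_0,s_0$ such that, if $m\ge m_0$ and $s:=\lfloor d/m\rfloor\ge s_0$, some pair in $\mathcal C_{d,m}$ has $\TV\ge c$ and $\kappa\le s^{-cm}$.
\end{proposition}

Here the potential is a maximum of exponentially many random functions. As in the random energy model \citep{Derrida}, such a maximum has fluctuations of constant order.

\begin{proof}
We choose small absolute constants $\epsilon,\sigma>0$, and then take $m_0,s_0$ large.

\textbf{A function on the torus.} Equip $(\R/2\pi\mathbb Z)^m$ with the uniform probability measure. Let $S(z)=\sum_j\cos z_j$ and $q(t)=\mathbb P(S\ge t)$, and let $t_1$ maximize $e^{4t}q(t)$. Since $q(m/2)\ge3^{-m}$, we have $t_1\ge m/5$. Hoeffding's inequality and maximality give
\[
q(t_1)\le e^{-m/50},\qquad q(t_1-t)\le e^{4t}q(t_1).
\]
Take $N=\lceil1/q(t_1)\rceil$ independent uniform points $a_i$, and put $M(z)=\max_i(S(z-a_i)-t_1+1)_+$. Then $-M$ is $1$-semiconcave and $|\partial_jM|\le1$. At each $z$, both $M=0$ and $M\ge1$ have probability at least $c$.

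Mollify $M$ with a product kernel of radius $1/(10m)$ in each coordinate. The result $\bar M$ retains the semiconcavity and gradient bounds, is within $1/10$ of $M$, and has derivatives up to order three bounded by $m^C$. Put $H=e^{-\epsilon\bar M}\in[e^{-\epsilon m},1]$. The mean $\mu\ge c$ of $H(z)$ over the $a_i$ does not depend on $z$. The expectation of $\|H-\mu\|_1\le1$ is at least $c\epsilon$, so $\|H-\mu\|_1\ge c\epsilon/2$ with probability at least $c\epsilon/2$.

\textbf{Removing low-order interactions.} For $B\subset\{1,\dots,m\}$ with $|B|\le\sigma m$, let $H^B$ be the average of $H$ over the coordinates outside $B$. The point $a_i$ affects $H(z)$ only if $S(z-a_i)\ge t_1-2$. Changing one $a_i$ therefore changes $H^B(z)$ by at most $2q(t_1-2-2|B|)\le Ce^{8\sigma m}/N$. The bounded differences inequality gives
\[
\mathbb P\big(|H^B(z)-\mu|>e^{-m/200}\big)\le2\exp\big(-ce^{m/100-16\sigma m}\big).
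\]
A union bound over $B$ and a grid of mesh $e^{-m}$ shows that $\|H^B-\mu\|_\infty\le2e^{-m/200}$ for all such $B$, with probability tending to $1$. Fix points $a_i$ for which this holds and $\|H-\mu\|_1\ge c\epsilon/2$. By \eqref{eq:LK}, $\|H^B-\mu\|_{C^2}\le m^Ce^{-m/600}$.

The terms of orders $1$ to $\sigma m$ in the Hoeffding decomposition of $H$ add up to
\[
H_{\rm low}=\sum_{1\le|A|\le\sigma m}\ \sum_{B\subset A}(-1)^{|A\setminus B|}(H^B-\mu).
\]
For small $\sigma$ there are at most $e^{m/2000}$ summands, so $\|H_{\rm low}\|_{C^2}\le e^{-m/1000}$. If $\epsilon\le1/2000$, then $\|H_{\rm low}/H\|_{C^2}\to0$ as $m\to\infty$. Hence $\widetilde H=(H-H_{\rm low})/\int H$ is a positive density with $\widetilde H\le C$ and $\|\widetilde H-1\|_1\ge c\epsilon$. Its logarithm is $2\epsilon$-semiconcave and has partial derivatives bounded by $2\epsilon$. All Hoeffding terms of $\widetilde H-1$ have order greater than $\sigma m$.

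\textbf{Gaussian marginals.} Suppose a real variable $\xi$ has a $C^2$ density $f$ with $\|f''\|_{L^1}\le C$. The function $\varphi(t)=2\pi\int_0^t\sum_{j\in\mathbb Z}f(u+j)\,du$ has $|\varphi'|,|\varphi''|\le C$, and $\varphi(\xi)$ is uniform modulo $2\pi$.

Split $sm$ coordinates of $X$ into blocks $X^{(1)},\dots,X^{(m)}$ of size $s$, and put $\xi_j=(1+|X^{(j)}|^2)^{1/2}$. Its density $f(t)\propto t(t^2-1)^{s/2-1}e^{-t^2/2}$, $t>1$, is log-concave. For $s\ge10$,
\[
\|f''\|_{L^1}\le2\,\E(-\log f)''(\xi_j)=2\,\E\Big[1+\xi_j^{-2}+(s-2)\frac{\xi_j^2+1}{(\xi_j^2-1)^2}\Big]\le8 .
\]
Let $\varphi_1$ and $\varphi_2$ be the functions for $\xi_j$ and for $N(0,1)$. Define
\[
z_j(x,y)=\varphi_1(\xi_j(x))-\varphi_2(y_j),\qquad p(x,y)=\widetilde H(z(x,y))\,\gamma_d(x)\gamma_m(y).
\]
When one of $x,y$ is fixed and the other is Gaussian, $z$ is uniform. So $p$ has standard Gaussian marginals and $\TV\ge c\epsilon$. The $z_j$ depend on disjoint sets of variables and have bounded first and second derivatives. Thus $\log\widetilde H(z(x,y))$ is $C\epsilon$-semiconcave, and $p$ is log-concave for small $\epsilon$.

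\textbf{Size of KacIM.} We have $\E[e^{i\ip\alpha X}|\xi_1,\dots,\xi_m]=g_0\prod_jg_j(\xi_j)$, where $g_0$ is a constant and all factors have modulus at most $1$. If $\vartheta$ is uniform on the unit sphere of $\R^s$ and $a=|\alpha^{(j)}|^2$, then
\[
\Var g_j=\E e^{-a(1-\vartheta_1)}-e^{-a}\le\E|\vartheta_1|\le s^{-1/2}.
\]
The Hoeffding term of this product indexed by $A$ has squared norm at most $s^{-|A|/2}$. For each fixed $y$, only the terms with $|A|>\sigma m$ correlate with $\widetilde H(z(X,y))-1$. Therefore $\kappa\le C(2^ms^{-\sigma m/2})^{1/2}\le s^{-\sigma m/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
For bounded $d$, take a Gaussian pair whose only non-zero cross-covariance is $\E X_1Y_1=1/2$. It has $\kappa=1/4$. Now let $d$ be large. If $m\le\sqrt d$, apply Proposition~\ref{prop:small} with $\min(m,\lfloor e^{-L_0}\sqrt d\rfloor)$ in place of $m$. Otherwise apply Proposition~\ref{prop:large} with $\min(m,\lfloor d/s_0\rfloor)$ in place of $m$. Append independent coordinates to $Y$ as needed. In each case $\log(1/\kappa)\ge c\,\mathcal E$.
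\end{proof}

\subsection{Independence testing}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
\textbf{Part 1.} Let $\kappa_0=\exp(-C\tau^{-4}\mathcal E)\le1/10$ be the bound of Theorem~\ref{thm:main}, and let $T=4/\kappa_0$. We claim that every alternative has $|\Delta(\omega)|\ge\kappa_0$ at some $|\omega|\le T$.

If the projection of $(X,Y)$ on some unit vector $\omega$ has variance at most $1/2$, then $|\Delta(\omega)|\ge3/4-e^{-1/2}>1/10$. Otherwise every such projection has a log-concave density bounded by $\sqrt2$, and this density has total variation at most $2\sqrt2$. Then $|\Delta(\omega)|\le4/|\omega|$ for all $\omega\neq0$, and the claim follows.

With probability at least $0.99$, the function $\Delta_n-\Delta$ is $Cd$-Lipschitz. Hoeffding's inequality on a net of mesh $c\kappa_0/d$ then gives $\|\Delta_n-\Delta\|_\infty^T<\kappa_0/2$ with probability at least $2/3$, provided $n\ge Cd\kappa_0^{-2}\log(2d/\kappa_0)$. Threshold at $\kappa_0/2$, and note that $\log(2d)\le C\mathcal E$.

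\textbf{Part 2.} Reducing $m$ as above, we use the construction of Proposition~\ref{prop:small}. It succeeds with probability at least $0.9$ over $\mathsf T$, and $\delta^{-1/4}\ge e^{c\mathcal E}$. Let $n\le\delta^{-1/4}$, and suppose a test has power at least $2/3$ against every alternative. By \eqref{eq:close}, it rejects with probability at least $0.55$ under the mixture $\E_{\mathsf T}\,p_{\mathsf T}^{\otimes n}$.

Under this mixture, given the inputs $x_1,\dots,x_n$, the vector $(G(x_i))_{i\le n}$ is Gaussian with covariance $(\varrho_{ij})\otimes I_m$. By Pinsker's inequality, its total variation distance from a standard Gaussian vector is at most $C(m\sum_{i\ne j}\varrho_{ij}^2)^{1/2}$. By \eqref{eq:overlap}, this bound has expectation at most $C\sqrt m\,n\delta\le0.05$. If the $G(x_i)$ are replaced by independent standard Gaussian vectors, the sample has exactly the null distribution, by Lemma~\ref{lem:twist}. So the test rejects under the null with probability at least $1/2$.
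\end{proof}

\section{Conclusion}\label{sec:conclusion}

\textbf{Results.} For log-concave pairs with Gaussian marginals, at a small fixed total variation distance from independence, we determined the worst-case order of $\log(1/\kappa)$ for all dimensions $m\le d$. KacIM loses a quasi-polynomial factor in $d$ when $m$ is bounded, and an exponential factor when the dimensions are comparable. For $m\le\sqrt d$ and large $d$, no other test improves the resulting sample-size exponent by more than a constant factor.

\textbf{Limitations.} The lower bound uses both Gaussian marginals, and we do not claim it for general log-concave pairs. The examples guarantee only a small absolute distance from independence. We have not optimized the constants or the factor $\tau^{-4}$. The test uses the global maximum of $|\Delta_n|$ on a ball, and we give no guarantee for gradient ascent.

\textbf{Potential applications and future work.} The examples can serve as hard instances for dependence estimators, since their marginals are exactly Gaussian and their joint densities are log-concave. Two questions remain open here: whether another test can do better than the exponent $\mathcal E$ when $m\gg\sqrt d$, and how the exponent changes when the response has exponential tails.

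{\footnotesize
\begin{thebibliography}{99}
\bibitem[Arnese and Lacker(2026)]{Arnese} Arnese, M. and Lacker, D. (2026). Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.
\bibitem[Bakry et~al.(2014)]{BGL} Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Bernard(2010)]{Bernard} Bernard, P. (2010). Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova}, 124.
\bibitem[Bizeul and Klartag(2025)]{Bizeul} Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
\bibitem[Crisanti and Sommers(1992)]{Crisanti} Crisanti, A. and Sommers, H.-J. (1992). The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B}, 87.
\bibitem[Daniu\v{s}is et~al.(2022)]{Dan22} Daniu\v{s}is, P., Juneja, S., Kuzma, L., and Marcinkevi\v{c}ius, V. (2022). Measuring statistical dependencies via maximum norm and characteristic functions. arXiv:2208.07934.
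\bibitem[Daniu\v{s}is et~al.(2025)]{Dan25} Daniu\v{s}is, P., Juneja, S., Kuzma, L., and Marcinkevi\v{c}ius, V. (2025). Measuring statistical dependence via characteristic function IPM. \emph{Entropy}, 27:1254.
\bibitem[Derrida(1981)]{Derrida} Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24.
\bibitem[Eldan and Klartag(2008)]{Eldan} Eldan, R. and Klartag, B. (2008). Pointwise estimates for marginals of convex bodies. \emph{J. Funct. Anal.}, 254.
\bibitem[Enflo et~al.(1975)]{ELP} Enflo, P., Lindenstrauss, J., and Pisier, G. (1975). On the ``three space problem''. \emph{Math. Scand.}, 36.
\bibitem[Feuerverger(1993)]{Feuerverger} Feuerverger, A. (1993). A consistent test for bivariate dependence. \emph{Int. Stat. Rev.}, 61.
\bibitem[Gretton et~al.(2005)]{Gretton} Gretton, A., Bousquet, O., Smola, A., and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. In \emph{Algorithmic Learning Theory}.
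\bibitem[Ilmanen(1993)]{Ilmanen} Ilmanen, T. (1993). The level-set flow on a manifold. \emph{Proc. Sympos. Pure Math.}, 54.
\bibitem[Kalton and Peck(1979)]{KaltonPeck} Kalton, N. J. and Peck, N. T. (1979). Twisted sums of sequence spaces and the three space problem. \emph{Trans. Amer. Math. Soc.}, 255.
\bibitem[Kur et~al.(2019)]{Kur} Kur, G., Dagan, Y., and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
\bibitem[Meckes and Meckes(2013)]{Meckes} Meckes, E. S. and Meckes, M. W. (2013). On the equivalence of modes of convergence for log-concave measures. arXiv:1312.3094.
\bibitem[Moser(1965)]{Moser} Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120.
\bibitem[Pr\'ekopa(1973)]{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34.
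\bibitem[Ransford(1995)]{Ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem[Sz\'ekely et~al.(2007)]{Szekely} Sz\'ekely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.}, 35.
\bibitem[Zhu et~al.(2020)]{Zhu} Zhu, C., Zhang, X., Yao, S., and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. \emph{Ann. Statist.}, 48.
\end{thebibliography}}

\end{document}
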